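# Active Ranking beyond Plackett-Luce: Exhaustive Search Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study probably approximately correct (PAC) ranking of $n$ items from adaptively chosen subsets of size $k$, when the responses come from an arbitrary random utility model (RUM). Under the Plackett-Luce model, a number of plays nearly linear in $n$ is known to suffice. For general RUMs with winner feedback and accuracy $\epsilon\le c/(k\ln k)$, we prove a lower bound of $\Omega\big(\binom nk\frac{1}{k\epsilon^2}\ln\frac1\delta\big)$ plays. It holds even when one ranking is promised to agree with the choice probabilities of every subset. Playing all subsets is therefore optimal up to a factor $O(k^2\ln n)$. For top-$m$ feedback with fixed $m$ and $k\le n^{1/3}$, we prove a lower bound of $n^{\Omega(\min\{k,\,\epsilon^{-1/m}\})}$. We then allow subsets of every size and any constant $\epsilon<1/2$, and show that a learner with $r$ batches needs $\exp\big(k^{1/(3r-1)}/\mathrm{polylog}\,n\big)$ plays. The same construction shows that a subexponential learner with a constant number of batches cannot improve on the approximation guarantee of revenue-ordered assortments.

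## 1 Introduction

Saha and Gopalan (2019) showed that $n$ items can be PAC ranked from $O\big(\frac{n}{m\epsilon^2}\ln\frac n\delta\big)$ plays of $k$-subsets with top-$m$ feedback, provided that the responses follow a Plackett-Luce (PL) model. They asked what happens for other choice models, for users who each have their own parameters, and for assortment selection.

The common generalization of these settings is the random utility model, in which each response comes from a user drawn from an arbitrary population. Utility maximization ties the choice probabilities of different subsets together, so one may hope that a few well-chosen subsets still reveal a good ranking. Known algorithms for general RUMs need exponentially many plays, but we know of no earlier lower bound of comparable strength at constant or inverse-polynomial accuracy. Our contributions are as follows.

1. With winner feedback on subsets of size exactly $k$ and $\epsilon\le c/(k\ln k)$, every adaptive algorithm needs $\Omega\big(\binom nk\frac1{k\epsilon^2}\ln\frac1\delta\big)$ plays (Section 5). Enumeration nearly matches this bound. At the largest such $\epsilon$, PL models with comparable weights need only $O(n\ln^2k\,\ln\frac n\delta)$ plays.

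2. With top-$m$ feedback for fixed $m$, and $k\le n^{1/3}$, every adaptive algorithm needs $n^{\Omega(\min\{k,\epsilon^{-1/m}\})}$ plays (Section 6).

3. If subsets of every size may be played and $\epsilon<1/2$ is a constant, an algorithm with $r$ batches needs $\exp(k^{1/(3r-1)}/\mathrm{polylog}\,n)$ plays (Section 7.1). For $k=n/2$, a polynomial budget requires $\Omega(\ln n/\ln\ln n)$ batches.

4. For every fixed list of prices, the approximation ratio of revenue-ordered assortments is the best achievable with a constant number of batches and $\exp(n^{o(1)})$ plays (Section 7.2).

The first two results rest on one construction. We build a population that looks exactly uniform on every $k$-subset, although a noticeable fraction of its users rank a hidden $k$-set $J$ very low. The cancellation comes from the identity $|S\setminus J|=|J\setminus S|$ for $k$-subsets $S$. A preference inside $J$ can then be planted among these users.

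The last two results use a sequence of hidden keys. A subset that is large enough to reveal one key is swamped by items that the learner can avoid only if it knows the previous key.

**Related Work.** PAC ranking under PL was also studied by Ren et al. (2018). Chierichetti et al. (2026) learn all choice probabilities of a PL model with $O(n\epsilon^{-2}\ln n)$ queries. Saha and Gopalan (2020) and Alovisetti et al. (2026) treat RUMs with independent noise.

For general RUMs, Chierichetti et al. (2018) showed that exact reconstruction needs exponentially many queries, and Chierichetti et al. (2023) studied fitting a RUM to given $k$-subset distributions. The closest work is that of Chierichetti et al. (2024). They showed that subsets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choices to constant error, which yields a one-batch algorithm with $n^{O(\sqrt n)}$ plays. Their lower bound of $\Omega(\sqrt n)$ concerns the size of the subsets, whereas ours concern the number of plays. Seshadri and Ugander (2019) give lower bounds for testing PL against choice systems that need not be RUMs. The related problem of agnostically learning conjunctions has a quasi-polynomial statistical query lower bound (Feldman, 2009) and an $\exp(\tilde O(n^{1/3}))$ algorithm (Diakonikolas et al., 2025).

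Several of our tools are borrowed. Section 4 uses the Blaschke product from the classical proof of the Müntz–Szász theorem. Section 7 uses the dual polynomial for OR (Špalek, 2008) and moment matching for Poisson mixtures (see Wu and Yang, 2016). Revealing one hidden layer per batch follows Balkanski and Singer (2018), and masking large sets by saturation appears in Balkanski et al. (2017).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $H_k=\sum_{l=1}^k1/l$. For complex $z$, $\binom zb=z(z-1)\cdots(z-b+1)/b!$. A Poisson variable with mean $\lambda$ is denoted by $\mathrm{Poi}(\lambda)$.

### 2.1 Random Utility Models

A RUM is a probability law on utility vectors in $\mathbb R^n$ whose coordinates are almost surely distinct. The coordinates may be dependent. Since only their order matters, we may also specify a RUM as a law on rankings. We write $P(i\mid S)$ for the probability that $i$ has the largest utility in $S$.

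The PL model is the case $P(i\mid S)=\theta_i/\sum_{j\in S}\theta_j$. We denote by $U$ the RUM with independent uniform utilities on $[0,1]$. It is the PL model with equal weights.

## 3 Problem Setup

Fix $2\le k<n$. As in Saha and Gopalan (2019), each play is a subset of exactly $k$ items, chosen in view of all earlier feedback. Section 7 considers a different protocol.

**Definition 1 ($\epsilon$-Best-Ranking).** A ranking is an *$\epsilon$-Best-Ranking* if it puts $i$ before $j$ whenever some $k$-subset $S\supseteq\{i,j\}$ has $P(i\mid S)\ge P(j\mid S)+\epsilon$. It is *consistent* if this holds for every $\epsilon>0$.

### 3.1 Feedback models

Each play draws a fresh utility vector. *Top-$m$ ranking* (TR) feedback returns the best $m$ items of the played subset in order, or all of them if there are fewer than $m$. *Winner information* (WI) is the case $m=1$.

### 3.2 Performance Objective

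An algorithm is **$(\epsilon,\delta)$-PAC-Rank** if, on every RUM that has an $(\epsilon/2)$-Best-Ranking, it stops almost surely and outputs an $\epsilon$-Best-Ranking with probability at least $1-\delta$. Its sample complexity on an instance is its expected number of plays.

For PL weights in $[\theta_{\min},1]$, a gap of $\epsilon$ in Definition 1 implies $\theta_i-\theta_j\ge k\theta_{\min}\epsilon$. Thus a constant tolerance on the weights, as in Saha and Gopalan (2019), corresponds to $\epsilon$ of order $1/k$ here.

## 4 Hiding a Preference in a Uniform-Looking Population

Fix a $k$-subset $J$ and $1\le m\le k$, and put $\omega=1-\frac m{2k}$. For $a\in\{0,\dots,m\}$ and $x\ge0$, define a RUM $C_{a,x}$ as follows. Choose a uniformly random $a$-subset $A\subseteq J$. Then draw independent uniform utilities:

- on $[\omega,1]$ for the items of $A$;
- on $[0,\omega e^{-x}]$ for the items of $J\setminus A$;
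- on $[0,1]$ for the items outside $J$.

For large $x$, a user drawn from $C_{0,x}$ ranks all of $J$ very low. The next lemma shows that such users can be concealed exactly.

**Lemma 2.** Let $\beta>0$ satisfy $2(m-1)\le\beta\le k$, and put $\alpha=\frac18\big(\frac\beta{32k}\big)^m$. There is a RUM $M_0$ whose top-$m$ feedback has the same law as under $U$ on every $k$-subset, and which satisfies, as an inequality of measures,
$$M_0\ \ge\ \alpha\int_0^\infty C_{0,x}\,\beta e^{-\beta x}\,dx .$$

Modifying the concealed users gives our hard instances.

**Theorem 3 (Hidden preference).** Let $1\le d\le k-m+1$ and $\Sigma=\{k-d-m+2,\dots,k\}$. Suppose that $\beta>0$ and
$$2(m-1)\le\beta\le\Big(\sum_{l\in\Sigma}\frac1l\Big)^{-1},\qquad 0<\epsilon\le\frac1{120}\Big(\frac{\beta}{32k}\Big)^m .$$
For every $k$-subset $J$ and every $i^*\in J$ there is a RUM with the following properties.

- (a) On every $k$-subset $S$ with $|S\cap J|<d$, its top-$m$ feedback has the same law as under $U$.
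- (b) $P(i\mid J)=\frac{1-\epsilon}k+\epsilon\,\mathbf 1(i=i^*)$ for all $i\in J$.
- (c) It has a consistent ranking.

**Remark 1.** For $m=1$ and $d=k$, every $k$-subset except $J$ has an exactly uniform winner, while $J$ has a gap of order $1/(k\ln k)$. This gap is optimal up to the logarithm. Indeed, replace an item of $J\setminus\{i^*\}$ by some $i'\notin J$. If $i^*$ won in $J$, then $i^*$ or $i'$ wins in the new subset, so $P(i^*\mid J)\le2/k$.

The proofs are in Appendix A.

## 5 Analysis with Winner Information (WI) Feedback

### 5.1 The enumeration algorithm

Play every $k$-subset $\big\lceil32\epsilon^{-2}\ln\big(2k\binom nk/\delta\big)\big\rceil$ times. Draw an edge $i\to j$ if, in some subset containing both items, the empirical winning frequency of $i$ exceeds that of $j$ by at least $3\epsilon/4$. Output a topological order of this graph, or any ranking if it has a cycle.

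**Proposition 4.** This algorithm is $(\epsilon,\delta)$-PAC-Rank.

### 5.2 Lower Bound

**Theorem 5 (WI feedback).** Let $0<\epsilon\le\frac1{3840\,kH_k}$ and $\delta<\frac14$. Every $(\epsilon,\delta)$-PAC-Rank algorithm with WI feedback has sample complexity at least
$$\binom nk\frac{1}{4k\epsilon^2}\ln\frac1{4\delta}$$
on the instance $U$. This holds even if the algorithm is only required to be correct on RUMs that have a consistent ranking.

**Remark 2.** For $\delta\le1/8$, the upper and lower bounds differ by a factor $O(k^2\ln n)$. The cost is incurred on a PL instance, so it is the price of not assuming the PL model even when that model is true. For $k=n/2$, the bound is $2^{n-o(n)}$ at accuracy $\Theta(1/(n\ln n))$.

**Remark 3.** The proof of Proposition 4 turns any estimates of all $P(i\mid S)$ with error at most $\epsilon/8$ into an $\epsilon$-Best-Ranking. Hence all our ranking lower bounds also apply to estimating the choice probabilities.

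## 6 Analysis with Top Ranking (TR) Feedback

**Theorem 6 (TR feedback).** Let $\delta\le\frac14$, and let $d\ge1$ be an integer with
$$d+m\le\min\Big\{\frac k{4m},\ \frac{(120\epsilon)^{-1/m}}{64}\Big\}.$$
Every $(\epsilon,\delta)$-PAC-Rank algorithm with top-$m$ feedback has sample complexity at least $\frac14\big(\frac{dn}{ek^2}\big)^d$ on $U$. This too holds under the promise of a consistent ranking.

**Remark 4.** For fixed $m$ and $k\le n^{1/3}$, the bound is $n^{\Omega(\min\{k,\epsilon^{-1/m}\})}$ once the minimum exceeds a constant depending on $m$. Thus no fixed length of feedback gives a sample complexity polynomial in $n$, $k$ and $1/\epsilon$. The case $m=1$ also covers accuracies much coarser than those in Theorem 5.

The proofs for Sections 5 and 6 are in Appendix B.

## 7 Analysis with Batches and Subsets of Any Size

Theorems 5 and 6 depend on the fixed subset size, and they are strong only for small $\epsilon$. We now remove both restrictions and limit adaptivity instead. An *$r$-batch algorithm* may play subsets of any size. It makes its plays in at most $r$ batches and chooses each batch using only the feedback from earlier batches. Its *budget* is a bound on its total number of plays. Throughout, $u=\lceil\log_2n\rceil+1$.

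### 7.1 Lower Bound for Ranking

**Theorem 7.** Fix $0<\epsilon<\frac12$ and let $n$ be sufficiently large. Let $k\le n/2$ and $r\geq 1$, and suppose that
$$t:=\Big\lfloor\frac{k^{1/(3r-1)}}{256u^4}\Big\rfloor\ \ge\ \max\{m,4u\}.$$
Then no $r$-batch algorithm with top-$m$ feedback and budget $2^{t/2}$ is $(\epsilon,\frac13)$-PAC-Rank.

**Remark 5.** For $r=1$ and $k=\Theta(n)$, this matches the $n^{O(\sqrt n)}$ algorithm of Chierichetti et al. (2024) up to logarithmic factors in the exponent. For polylogarithmic $m$, a polynomial budget forces $r=\Omega(\ln k/\ln\ln n)$.

### 7.2 Lower Bound for Assortment Selection

Suppose that each product has one of the prices $0<c_1<\dots<c_w$, and that a no-purchase option is always offered. The revenue of an assortment is the expected price of the winner, and $\mathrm{OPT}$ is the largest revenue. Put $c_0=0$ and
$$\Gamma=\sum_{q=1}^w\frac{c_q-c_{q-1}}{c_q}.$$

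Berbeglia and Joret (2020) proved that, in every RUM, one of the $w$ *revenue-ordered* assortments $\{i:\mathrm{price}(i)\ge c_q\}$ earns at least $\mathrm{OPT}/\Gamma$. These assortments can be compared in one batch. Aouad et al. (2018) proved computational hardness of approximation when the model is known. The following limit is information-theoretic.

**Theorem 8.** Fix the prices and $\gamma\in(0,1)$, and let $n$ be a sufficiently large multiple of $w$. Suppose that
$$t:=\Big\lfloor\frac{(n/w)^{1/(3r+2)}}{256u^4}\Big\rfloor\ \ge\ \max\{m,4u\}.$$
For every $r$-batch algorithm with top-$m$ feedback and budget $2^{t/2}$, there is a RUM on $n$ products with $\mathrm{OPT}\ge c_1/2$ on which, with probability at least $1-\gamma$, the output assortment earns at most $(1/\Gamma+\gamma)\,\mathrm{OPT}$.

The proofs are in Appendix C.

## 8 Conclusion and Future Work

With subsets of a fixed size $k$ and winner feedback, we have determined the sample complexity of ranking under general RUMs up to a factor $O(k^2\ln n)$, for all $\epsilon\le c/(k\ln k)$. In this range, neither utility maximization nor adaptivity gives a substantial saving over enumeration. At constant accuracy, any constant number of batches still requires $\exp(n^{\Omega(1)})$ plays when $k=\Theta(n)$.

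We have not proved upper bounds matching Theorem 6, or Theorem 7 for $r\ge2$. We also leave open whether a fully adaptive algorithm can achieve constant accuracy with a number of plays polynomial in $n$ and $k$.

## References

- D. Alovisetti, M. Mussi, A. M. Metelli. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.
- A. Aouad, V. Farias, R. Levi, D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research*, 2018.
- E. Balkanski, A. Rubinstein, Y. Singer. The limitations of optimization from samples. *STOC*, 2017.
- E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.
- G. Berbeglia, G. Joret. Assortment optimisation under a general discrete choice model: a tight analysis of revenue-ordered assortments. *Algorithmica*, 2020.
- F. Chierichetti, R. Kumar, A. Tomkins. Discrete choice, permutations, and reconstruction. *SODA*, 2018.
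- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. Approximating a RUM from distributions on $k$-slates. *AISTATS*, 2023.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
- F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
- I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
- V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *FOCS*, 2009.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- W. Ren, J. Liu, N. Shroff. PAC ranking from pairwise and listwise queries: lower bounds and upper bounds. arXiv:1806.02970, 2018.
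- A. Saha, A. Gopalan. Active ranking with subset-wise preferences. *AISTATS*, 2019. arXiv:1810.10321.
- A. Saha, A. Gopalan. Best-item learning in random utility models with subset choices. *AISTATS*, 2020.
- A. Seshadri, J. Ugander. Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. *EC*, 2019.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

# Supplementary Material

## A Appendix for Section 4

We use the following standard form of Laplace inversion. Let $F$ be a real rational function with $F(z)=O(|z|^{-2})$ at infinity and all poles in $\operatorname{Re}z<0$. Let $f(x)$ be the sum of the residues of $F(z)e^{zx}$. Then $\int_0^\infty e^{-zx}f(x)\,dx=F(z)$ for $z\ge0$. If no pole lies on the line $\operatorname{Re}z=-\lambda$, then the poles to its left contribute to $f(x)$, for $x\geq0$, an amount of absolute value at most
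$$\frac{e^{-\lambda x}}{2\pi}\int_{\mathbb R}|F(-\lambda+\mathrm iy)|\,dy. \tag{1}$$

### A.1 Feedback probabilities under $C_{a,x}$

Fix a $k$-subset $S$ and a possible top-$m$ list $o$. Put $s=|S\setminus J|=|J\setminus S|$. For $I\subseteq S\cap J$ with $|I|\le a$, the event $A\cap S=I$ has probability $\binom s{a-|I|}/\binom ka$. Given this event, the probability $g_I(x)$ of observing $o$ does not depend on $a$. We claim that
$$g_I(x)=\gamma_I+\sum_{0\le c\le s,\ c<m-|I|}\gamma_{I,c}\,e^{-(s-c)x}. \tag{2}$$
Here the coefficients do not depend on $x$, and $\gamma_I$ is the probability of $o$ after the items of $(S\cap J)\setminus I$ are moved below all others, keeping their relative order.

To prove (2), note that this move can change the top-$m$ list only if fewer than $m-|I|$ items of $S\setminus J$ have utility above $\omega e^{-x}$. Assign each item of $S\setminus J$ to one of the intervals $[\omega,1]$, $(\omega e^{-x},\omega)$ and $[0,\omega e^{-x}]$. An assignment with $l_1$ items in the first interval and $l_2$ in the second has probability
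$$(1-\omega)^{l_1}(\omega-\omega e^{-x})^{l_2}(\omega e^{-x})^{s-l_1-l_2}.$$
This is a linear combination of the functions $e^{-(s-c)x}$ with $0\le c\le l_1+l_2$. Given the assignment, the orders within the three intervals are independent and uniform, so their law does not depend on $x$. Summing the effect of the move over the assignments with $l_1+l_2<m-|I|$ gives (2).

### A.2 Proof of Lemma 2

For $0\le a\le m$, define
$$\Phi(z)=\frac{-z}{z+\beta}\Big(\frac{4k}{z+4k}\Big)^{m+2},\qquad F_a(z)=\binom ka\binom{-z}{m-a}\Phi(z),$$
and let $f_a$ be the inverse Laplace transform of $F_a$. Put $\eta=m!/\big(8(16k)^m\big)$ and define the signed measure
$$M_0=U+\eta\sum_{a=0}^m\int_0^\infty C_{a,x}\,f_a(x)\,dx .$$
It has total mass one, because $F_a(0)=0$.

**The feedback is uniform.** Fix $S$ and $o$ as in A.1. The constants $\gamma_I$ in (2) contribute nothing, again because $F_a(0)=0$. Hence the mass of $o$ under $M_0$ minus its probability under $U$ equals
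$$\eta\sum_{I}\sum_{c}\gamma_{I,c}\,\Phi(s-c)\sum_{a=|I|}^m\binom s{a-|I|}\binom{c-s}{m-a}.$$
By Vandermonde's identity, the innermost sum is $\binom c{m-|I|}$. This is zero, since $0\le c<m-|I|$.

**The measure is nonnegative.** The pole of $F_a$ at $-\beta$ contributes to $f_a(x)$ the term
$$\binom ka\binom\beta{m-a}\Big(\frac{4k}{4k-\beta}\Big)^{m+2}\beta e^{-\beta x}. \tag{3}$$
This term is nonnegative, because $\beta\ge m-1$.

Let $\tilde f_a$ be the contribution of the pole at $-4k$. On the line $\operatorname{Re}z=-2k$ we have $|z+4k|=|z|\ge2k$ and $|z+\beta|\ge|z|/2$. Also $|z+l|\le|z|$ there for $0\le l\le m$. Therefore, on this line,
$$|F_a(z)|\le\frac{k^a}{a!}\cdot\frac{|z|^{m-a}}{(m-a)!}\cdot2\Big(\frac{4k}{|z|}\Big)^{m+2}\le\frac{2^{-a}(4k)^m}{a!\,(m-a)!}\cdot\frac{32k^2}{|z|^2}.$$
By (1),
$$|\tilde f_a(x)|\le\frac{2^{-a}(4k)^m}{a!\,(m-a)!}\cdot8k\,e^{-2kx}.$$

Under $C_{a,x}$, the set $A$ is determined by the utilities. Hence the density of $C_{a,x}$ with respect to $U$ is at most
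$$\binom ka^{-1}\Big(\frac{2k}m\Big)^a(\omega e^{-x})^{-(k-a)}\le2^{a+m}e^{kx}.$$
Here we used $\binom ka\ge(k/m)^a$ and $\omega^{-k}\le2^m$. The latter follows from $1-y\ge4^{-y}$ on $[0,\frac12]$.

Consequently, the density of $\eta\sum_a\int C_{a,x}\tilde f_a(x)\,dx$ with respect to $U$ has absolute value at most
$$\eta\sum_{a=0}^m\frac{8\cdot2^m(4k)^m}{a!\,(m-a)!}=\eta\,\frac{8(16k)^m}{m!}=1 .$$
The sum of this measure and $U$ is thus nonnegative. So $M_0$ is a probability measure, and it dominates the part coming from (3) with $a=0$. Finally, $\beta\ge2(m-1)$ gives $\eta\binom\beta m\ge(\beta/2)^m/\big(8(16k)^m\big)=\alpha$. ∎

### A.3 Proof of Theorem 3

Since $k\in\Sigma$, we have $\beta\le k$, and Lemma 2 applies. Let $\psi$ be the inverse Laplace transform of
$$G(z)=\frac12\Big(\frac{2\beta}{z+2\beta}\Big)^2\prod_{l\in\Sigma}\frac{l-z}{l+2\beta+z}.$$
All poles lie to the left of the line $\operatorname{Re}z=-\beta$, and each factor of the product has modulus one on that line. So (1) gives $|\psi(x)|\le\beta e^{-\beta x}$. Moreover, $G$ vanishes on $\Sigma$, is nonnegative on $\{0,\dots,k\}$, and satisfies
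$$G(0)\ge\tfrac12\exp\Big(-2\beta\sum_{l\in\Sigma}\tfrac1l\Big)\ge\tfrac12e^{-2}>\tfrac1{15}.$$

Let $D$ be the RUM that ranks the items outside $J$ first, in uniform order, then $i^*$, and then the rest of $J$ in uniform order. Define
$$M=M_0-\alpha\int_0^\infty C_{0,x}\,\psi(x)\,dx+\alpha G(0)\,D .$$
This measure has mass one, and it is nonnegative by Lemma 2.

*Property (a).* If $|S\cap J|<d$, then $s\ge k-d+1\ge m$. In (2) with $I=\emptyset$, the constant $\gamma_\emptyset$ is then the probability of $o$ under $D$, and every exponent $s-c$ lies in $\Sigma$. The contributions of the last two terms of $M$ therefore cancel.

*Property (b).* Under $M_0$ and under $C_{0,x}$, the winner of $J$ is uniform. So (b) holds with $\epsilon_0=\alpha G(0)$ in place of $\epsilon$, and $\epsilon_0\ge\alpha/15\ge\epsilon$.

*Property (c).* Let $S\ne J$. Each $i\in S\cap J$ wins with probability $(\omega e^{-x})^s/k$ under $C_{0,x}$, and never wins under $D$. Hence
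$$P(i\mid S)=\frac{1-\alpha\,\omega^sG(s)}k\le\frac1k .$$
By symmetry, the items of $S\setminus J$ share the remaining probability equally. Together with (b), this shows that listing the items outside $J$, then $i^*$, and then the rest of $J$ gives a consistent ranking.

The mixture $\frac\epsilon{\epsilon_0}M+\big(1-\frac\epsilon{\epsilon_0}\big)U$ has all three properties as stated. ∎

## B Appendix for Sections 5 and 6

### B.1 Proof of Proposition 4

By Hoeffding's inequality and a union bound, all frequencies are within $\epsilon/8$ of their means with probability at least $1-\delta$. On this event, every edge corresponds to a true gap of at least $\epsilon/2$. The promised ranking respects all such edges, so the graph is acyclic. Every true gap of at least $\epsilon$ produces an edge, so any topological order is an $\epsilon$-Best-Ranking. ∎

### B.2 Proof of Theorem 5

Fix a $k$-subset $J$. For $i\in J$, let $\mathcal E_i$ be the event that the output ranks $i$ first among the items of $J$. Choose $i^*$ with $\Pr_U(\mathcal E_{i^*})\le1/k\le1/2$. Let $M$ be given by Theorem 3 with $m=1$, $d=k$ and $\beta=1/H_k$. By (b) and (c), $\Pr_M(\mathcal E_{i^*})\ge1-\delta$.

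Regard the $k$-subsets as bandit arms. By (a), the instances $U$ and $M$ differ only on the arm $J$. On that arm, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\le\sum_{i\in J}\frac{(1/k-P(i\mid J))^2}{P(i\mid J)}\le\frac{k\epsilon^2}{1-\epsilon}\le2k\epsilon^2 .$$

Lemma 1 of Kaufmann et al. (2016) concerns two instances $\nu,\nu'$ with mutually absolutely continuous arms and an algorithm that stops almost surely. It states that $\sum_S\mathbf E_\nu[N_S]\,\mathrm{KL}(\nu_S,\nu'_S)\ge\mathrm{kl}(\Pr_\nu(\mathcal E),\Pr_{\nu'}(\mathcal E))$ for every event $\mathcal E$ determined at stopping. Here $N_S$ counts the plays of arm $S$, and $\mathrm{kl}$ is the binary relative entropy. In our case,
$$2k\epsilon^2\,\mathbf E_U[N_J]\ge\mathrm{kl}\big(\tfrac12,1-\delta\big)\ge\tfrac12\ln\tfrac1{4\delta}.$$
Summing over $J$ completes the proof. ∎

### B.3 Proof of Theorem 6

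Take $\beta=\frac k{2(d+m)}$, so that $\beta\ge2m$. The set $\Sigma$ has fewer than $d+m$ elements, each at least $k/2$, so $\sum_{l\in\Sigma}1/l\le1/\beta$. Also $\epsilon\le\frac1{120}(64(d+m))^{-m}=\frac1{120}\big(\frac\beta{32k}\big)^m$. Thus Theorem 3 applies.

For each $J$, choose $i^*$ as in B.2 and let $M$ be the resulting RUM. By (a), the runs on $U$ and $M$ can be coupled to agree until a subset with $|S\cap J|\ge d$ is played. Since $\Pr_M(\mathcal E_{i^*})-\Pr_U(\mathcal E_{i^*})\ge\frac14$, such a subset is played under $U$ with probability at least $\frac14$.

For fixed $S$ and uniformly random $J$,
$$\Pr(|S\cap J|\ge d)\le\binom kd\Big(\frac kn\Big)^d\le\Big(\frac{ek^2}{dn}\Big)^d .$$
Averaging over $J$ shows that the expected number of plays under $U$, multiplied by this quantity, is at least $\frac14$. ∎

## C Appendix for Section 7

### C.1 Two laws that a small sample cannot distinguish

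**Lemma 9.** For every integer $t\ge2$ and every $L\ge5$, there are laws $\mu^L_0,\mu^L_1$ of a variable $\Lambda\ge0$ with the following properties.

- (i) $\mu_0^L(\Lambda>0)\le5/L$, $\ \mu_1^L(\Lambda\ge1)=1$ and $\mu_1^L(\Lambda>1)\le5/L$.
- (ii) $\mathbf E_{\mu_0^L}e^{-x\Lambda}\ge\mathbf E_{\mu_1^L}e^{-x\Lambda}$ for all $x\ge0$.
- (iii) If $0\le x\le\frac1{4Lt}$, the two laws of $\mathrm{Poi}(x\Lambda)$ are within $2^{-t}$ in total variation.

*Proof.* Take the nodes $z_0=0$, $z_1=1$ and $z_{j+1}=Lj^2$ for $1\le j\le t-1$. Put $v_j=\prod_{l\ne j}|z_j-z_l|^{-1}$. By the mean value theorem for divided differences, for every smooth $g$ there is $y\ge0$ with
$$\sum_{j=0}^t(-1)^jv_j\,g(z_j)=(-1)^tg^{(t)}(y)/t!\,. \tag{4}$$
Taking $g=1$ shows that the even-indexed and odd-indexed weights have the same sum $Z$, and $Z\ge v_0=L^{-(t-1)}((t-1)!)^{-2}$. Let $\mu_0^L$ put mass $v_j/Z$ on $z_j$ for even $j$, and let $\mu_1^L$ do the same for odd $j$.

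For $1\le j\le t-1$,
$$\frac{v_{j+1}}{v_0}=\frac1{Lj^2-1}\cdot\frac{2((t-1)!)^2}{(t-1-j)!\,(t-1+j)!}\le\frac2{(L-1)j^2}.$$
These ratios sum to at most $5/L$, which proves (i). Part (ii) is (4) with $g(z)=e^{-xz}$.

For (iii), let $g(z)=\Pr(\mathrm{Poi}(xz)\in E)$ for a set $E$ of integers. Its $t$-th derivative is $x^t$ times the expectation of a $t$-th finite difference of $\mathbf 1_E$, so $|g^{(t)}|\le(2x)^t$. By (4), the two probabilities of $E$ differ by at most $(2x)^t/(t!\,v_0)\le(2xLt)^t\le2^{-t}$. ∎

### C.2 The arrival process

Let $h\ge1$, $t\ge4u$, $K$ and $N$ be integers with $(256u^4t)^{3h-1}\le K\le N\le n$. Define
$$p=u^{-3},\qquad s_0=8tu^3,\qquad B=4s_0,\qquad L_1=\dots=L_h=5u^2B,\qquad L_{h+1}=5u,$$
$$\rho_1=u^{-3},\qquad\rho_j=\frac{\rho_{j-1}}{256u^3t^2L_j}\quad(2\le j\le h+1).$$
Then $h\le u$ and $hB\le n$. Since $1/\rho_{h+1}=1280u^7t^2(40960u^8t^3)^{h-1}$, we also have
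$$\rho_{h+1}K\ge50u. \tag{5}$$

**Labels.** Give each item of $[N]$ at most $u$ labels from $[B]$, in such a way that any $s_0$ items have distinct representative labels. To see that this is possible, draw $u$ independent uniform labels for each item. The probability that some $s\le s_0$ items violate Hall's condition is at most
$$\sum_{s=1}^{s_0}(nB)^s(s/B)^{us}\le\sum_{s\ge1}(n^24^{-u})^s<1 .$$
Fix one such assignment.

**Keys.** The keys are $\kappa=(\kappa_1,\dots,\kappa_h)$, where each $\kappa_j\in\{0,1\}^B$. All their bits are independent and equal one with probability $p$. They are drawn once and are part of the hidden instance. An item is *safe* if $\kappa_{j,\ell}=0$ for all $j$ and all its labels $\ell$. Each item is unsafe with probability at most $hup\le1/u$.

**Arrivals.** Given $\kappa$ and a bit $b$, the process $\mathcal A(\kappa,b)$ has the following independent *sources*.

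- For each $j\le h$ and $\ell\in[B]$, there is a source of level $j$. It is attached to the items with label $\ell$ and has strength $\Lambda\sim\mu^{L_j}_{\kappa_{j,\ell}}$.
- There is one source of level $h+1$. It is attached to all items and has strength $\Lambda\sim\mu_b^{L_{h+1}}$.

During the time interval $[0,1]$, a source of level $j$ and strength $\Lambda$ rings each attached item according to an independent Poisson process of rate $\rho_j\Lambda$. An item *arrives* at its first ring, if there is one. The strengths and rings are drawn afresh for each user. The *list* of a set $R\subseteq[N]$ records its first $t$ arrivals in order, or all of them if there are fewer.

The sum of $5/L_j$ over all sources is at most $2/u$. Lemma 9(i) therefore gives two facts.

- **(F1)** If $b=0$, then with probability at least $1-2/u$ no safe item arrives.
- **(F2)** Each item arrives with probability at most $2/u+(hu+1)\rho_1\le4/u$.

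**Lemma 10.** Fix $j\le h$ and a nonempty $R\subseteq[N]$, and put $\tau=\min\{1,\,64t/(p\rho_j|R|)\}$. There is a set of values of $\kappa_j$, called *good for $R$*, which has probability at least $1-ne^{-t}$. Whenever $\kappa_j$ is good for $R$, the following hold.

- (a) If $\tau<1$, then with probability at least $1-e^{-t}$, at least $t$ items of $R$ arrive by time $\tau$.
- (b) Changing $\kappa_{j+1},\dots,\kappa_h$ and $b$ changes the law of the list of $R$ by at most $2n2^{-t}$ in total variation.

*Proof.* If $\tau=1$, call every key good. Otherwise $|R|\ge s_0$. Fix $\lfloor|R|/s_0\rfloor$ disjoint groups of $s_0$ items in $R$, and fix distinct representative labels within each group. Call $\kappa_j$ good if it equals one on at least $4t$ representatives of every group. Each of these counts is binomial with mean $8t$, so the Chernoff bound and a union bound give the stated probability.

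For (a), a good key ensures that at least $p|R|/4$ items of $R$ are attached to a level-$j$ source whose strength is almost surely at least one. Given the strengths, these items arrive by time $\tau$ independently, each with probability at least $\rho_j\tau/2$. The expected number of such arrivals is at least $8t$, and the Chernoff bound applies.

For (b), use the same sources of levels $1,\dots,j$ in both processes. A source of level $j'>j$ produces $\mathrm{Poi}(x\Lambda)$ rings in $R\times[0,\tau]$, where
$$x\le\tau\rho_{j'}|R|\le\frac{64t\rho_{j'}}{p\rho_j}\le\frac1{4L_{j'}t}.$$
Given their number, these rings are independent and uniform over the attached items of $R$ and over $[0,\tau]$. By Lemma 9(iii), all rings in $R\times[0,\tau]$ can be coupled to agree except with probability $(hB+1)2^{-t}$. If $\tau=1$, these rings determine the list. If $\tau<1$, they determine it except with probability $e^{-t}$, by (a). The total error is at most $2n2^{-t}$. ∎

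Let $\zeta$ be a hidden bit independent of $\kappa$. A *list query* specifies a set $R$ and a bit $\xi$, and returns the list of $R$ in a fresh copy of $\mathcal A(\kappa,\xi\oplus\zeta)$.

**Lemma 11.** Suppose that an algorithm makes at most $T$ list queries in $r\le h$ batches. Then the joint law of $\kappa$, $\zeta$ and its output is within $3nT2^{-t}$, in total variation, of a law that has the same marginal on $(\kappa,\zeta)$ and under which the output is independent of $(\kappa_{r+1},\dots,\kappa_h,\zeta)$.

*Proof.* In an ideal experiment, answer the queries of batch $j$ using $\mathcal A((\kappa_1,\dots,\kappa_j,0,\dots,0),0)$. The output then has the required independence. Moreover, the queries of batch $j$ are independent of $\kappa_j$.

Couple the real and ideal experiments one answer at a time. The probability that they ever disagree is at most the expectation, in the ideal experiment, of the sum over queries of the total variation distance between the two answer laws. By Lemma 10, each query contributes at most $ne^{-t}+2n2^{-t}\le3n2^{-t}$. ∎

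### C.3 Proof of Theorem 7

Take $h=r$, $K=k$ and $N=n-2$. Add two special items $y_0,y_1$ to the ordinary items $[N]$, and let $\zeta$ be a uniform bit. A user draws a uniform bit $\xi$ and runs $\mathcal A(\kappa,\xi\oplus\zeta)$. The user ranks the arrived items first, in order of arrival, then $y_\xi$, then $y_{1-\xi}$, and then the remaining items in uniform order.

**The promise holds.** Suppose that $S$ contains both special items and $s$ ordinary ones. For $c\in\{0,1\}$,
$$P(y_c\mid S)=\tfrac12\,\pi(S)\,\mathbf E_{\mu^{L_{h+1}}_{c\oplus\zeta}}\,e^{-\rho_{h+1}s\Lambda},$$
where $\pi(S)$ is the probability that no source of level at most $h$ rings an item of $S$. By Lemma 9(ii), $P(y_\zeta\mid S)\ge P(y_{1-\zeta}\mid S)$.

Now let $S$ be any subset. Given that no item of $S$ arrives, an ordinary item is no more likely to win than any other item of $S$. By (F2), an ordinary item therefore never leads another item by more than $4/u$. So $y_\zeta,y_{1-\zeta}$, followed by the ordinary items, is a $(5/u)$-Best-Ranking. For large $n$ it is an $(\epsilon/2)$-Best-Ranking.

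**A correct output reveals $\zeta$.** By Markov's inequality, with probability at least $1-2/u$ there are at least $N/2\ge k-2$ safe items. In that case, let $S^*$ consist of $k-2$ safe items and both special items. By (F1), Lemma 9(i) and (5),
$$P(y_\zeta\mid S^*)\ge\tfrac12-\tfrac1u,\qquad P(y_{1-\zeta}\mid S^*)\le\tfrac12e^{-\rho_{h+1}(k-2)}\le e^{-u}.$$
For large $n$, every $\epsilon$-Best-Ranking must then put $y_\zeta$ before $y_{1-\zeta}$.

**The feedback does not reveal $\zeta$.** A play of $S$ can be simulated by drawing $\xi$ and making one list query for $S\cap[N]$. If the list has at least $m$ entries, it contains the feedback. Otherwise it includes all arrivals in $S$, since $m\le t$, and the rest of the feedback can be generated from $\xi$.

By Lemma 11, the output orders the special items correctly with probability at most $\frac12+3n2^{-t/2}\le\frac12+\frac1n$. The success probability, averaged over $(\kappa,\zeta)$, is therefore at most $\frac12+\frac1n+\frac2u<\frac23$. ∎

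### C.4 Proof of Theorem 8

Take $h=r+1$, $K=N=n/w$ and $\zeta=0$. The products are the pairs $(q,i)\in[w]\times[N]$, and $(q,i)$ has price $c_q$. A user independently draws:

- an index $Q\in[w]$ with $\Pr(Q\ge q)=c_1/c_q$;
- a uniform item $I\in[N]$;
- $w$ independent copies of $\mathcal A(\kappa,0)$.

For $q=1,\dots,Q-1$ in turn, the user lists the products $(q,i)$ for which $i$ arrives in the $q$-th copy, in order of arrival. Next come $(Q,I)$, the no-purchase option, and the remaining products in uniform order. As in C.3, a play can be simulated by at most $w$ list queries made in the same batch.

**The optimum.** We have $\mathbf E\,c_Q=\sum_q(c_q-c_{q-1})\Pr(Q\ge q)=c_1\Gamma$. With probability at least $1-u^{-1/2}$, the fraction of safe items is at least $1-u^{-1/2}$. In that case, offer all products $(q,i)$ with $i$ safe. By (F1),
$$\mathrm{OPT}\ge(1-2w/u)(1-u^{-1/2})\,c_1\Gamma=(1-o(1))\,c_1\Gamma .$$

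**The output.** Let $R_q$ be the set of items $i$ for which $(q,i)$ is in the output. Call $R_q$ *large* if $|R_q|\ge N/u$. By (5),
$$\frac{64t}{p\rho_h}=\frac1{20ut\rho_{h+1}}<\frac Nu ,$$
so a large set has $\tau<1$ in Lemma 10 with $j=h$. By Lemmas 10 and 11, with probability $1-o(1)$ the key $\kappa_h$ is good for every large $R_q$. Fix such keys and such an output.

Let $q^*$ be the least $q$ for which $R_q$ has an arrival in the $q$-th copy, with $q^*=\infty$ if there is none. This variable is independent of $(Q,I)$. By Lemma 10(a), except with probability $we^{-t}$, no $R_q$ with $q<q^*$ is large. Given such a value of $q^*$, there are two cases.

- A user with $Q<q^*$ buys only if $I\in R_Q$, which has probability at most $1/u$.
- A user with $Q\ge q^*$ pays at most $c_{q^*}$. For finite $q^*$, this case has probability $c_1/c_{q^*}$.

The revenue of the output is thus at most $c_1+c_w(1/u+we^{-t})=(1+o(1))\,c_1$.

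The bounds on the optimum and on the output hold together with probability $1-o(1)$. For large $n$, some fixed $\kappa$ therefore makes both hold with probability at least $1-\gamma$. Since $\Gamma\ge1$, this choice also has $\mathrm{OPT}\ge c_1/2$, and it gives the required RUM. ∎
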